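# Semiring-Induced Valuation Algebras: A Short Proof by Reduction to the Empty Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions from finite frames into a commutative semiring form a valuation algebra, and can therefore be processed by local computation. Kohlas and Wilson (2008, Theorem 2) prove this axiom by axiom, together with converses. In this paper all parts of their theorem are obtained, in both directions, from one observation: each axiom is equivalent to its special case with empty domain, and this case is a law of the underlying operations. The converse for distributivity assumes a frame with exactly two elements or an absorbing zero. Absorption is used tacitly in the original proof, and we show by an example that it cannot simply be omitted. We also give a short proof of their theorem on propagating bounds in ordered valuation algebras with neutral elements, which does not rely on the correctness of exact propagation.

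## 1 Introduction

Inference in probabilistic networks, constraint systems and relational databases consists largely in multiplying tables and summing out variables. The rules which allow this to be done locally on a join tree were identified in (Shenoy & Shafer, 1990), and the structures obeying them are known as valuation algebras (Kohlas, 2003). Tables with entries in a semiring are a principal source of examples (Bistarelli et al., 1997; Aji & McEliece, 2000). The precise connection is Theorem 2 of (Kohlas & Wilson, 2008), which matches the axioms for valuations with the laws for their entries. We regard it as the main theorem of that paper, since the study of induced algebras there rests on it.

The original proof expands associativity, transitivity and the combination axiom in three separate calculations over arbitrary, overlapping domains. Two further constructions give the converses. The later accounts known to us also check the axioms one at a time (Pouly & Kohlas, 2011; Kohlas, 2017), or quote the result (Dasgupta & Abramsky, 2016; Guan, 2026).

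In this paper these five arguments are replaced by a single reduction. We fix the values of all variables which an axiom does not eliminate. The axiom then reads as the corresponding law for the entries, and since the reduction is an equivalence, the converses come with it. The original proof is already elementary; what we save is the bookkeeping of overlapping domains and the separate treatment of the two directions.

The ingredients are familiar. Fixing variables is the usual way of entering evidence into a factor (Darwiche, 2009; Koller & Friedman, 2009). Kohlas and Wilson use a factor with empty domain, and padding by zeros, in their converse for distributivity, and we keep the padding step. Valuations with empty domain also serve in (Guan, 2026) to recover a semiring from its valuation algebra.

Section 2 fixes the terminology for semirings. Section 3 contains the main theorem and its proof, followed by a discussion of one clause which is false if its original wording is taken literally. Section 4, which is not needed for the main theorem, shortens the proof of the principal result on approximate computation, Theorem 9 of (Kohlas & Wilson, 2008).

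## 2 Semirings

Let $\mathcal A=\langle A,+,\times\rangle$ be a set with two binary operations. Throughout, $+$ is commutative and associative, so that non-empty finite sums may be reordered and regrouped. Nothing is assumed about $\times$. For $n\ge1$ consider the law

$$a\times(b_1+\dots+b_n)=(a\times b_1)+\dots+(a\times b_n)\quad\text{for all }a,b_1,\dots,b_n\in A. \tag{$\mathrm D_n$}$$

We say that $\times$ *distributes* over $+$ if $(\mathrm D_2)$ holds. If in addition $\times$ is commutative and associative, $\mathcal A$ is a *semiring*. An *additive identity* is an element $0$ with $a+0=a$ for all $a$. It is a *zero element* if it is also absorbing, i.e. $a\times0=0\times a=0$ for all $a$. A semiring need not have a zero or a unit element.

## 3 Valuation Algebras Induced by Semirings

### 3.1 Valuations and Their Axioms

Let $r$ be a finite set of variables. Each $X\in r$ has a finite, non-empty *frame* $\Omega_X$, and some frame has more than one element. The *configurations* of $s\subseteq r$ are the elements of $\Omega_s=\prod_{X\in s}\Omega_X$, and $\mathbf x^{\downarrow t}$ is the restriction of a configuration $\mathbf x$ to $t$.

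An *$\mathcal A$-valuation* with *domain* $d(\phi)=s$ is a function $\phi:\Omega_s\to A$. We write $\Phi$ for the set of all of them. As $\Omega_\emptyset$ has one element, a valuation with empty domain is just an element of $A$. *Combination*, and *elimination* of a set $q\subseteq d(\phi)$, are given by

$$(\phi\otimes\psi)(\mathbf x)=\phi(\mathbf x^{\downarrow d(\phi)})\times\psi(\mathbf x^{\downarrow d(\psi)}),\qquad \phi^{-q}(\mathbf x)=\sum_{\mathbf y\in\Omega_q}\phi(\mathbf x,\mathbf y),$$

with domains

$$d(\phi\otimes\psi)=d(\phi)\cup d(\psi),\qquad d(\phi^{-q})=d(\phi)-q. \tag{3.1}$$

The *projection* of $\phi$ to $s\subseteq d(\phi)$ is $\phi^{\downarrow s}=\phi^{-(d(\phi)-s)}$.

A *valuation algebra* is any system with domains, combination and elimination which satisfies (3.1) and the following axioms.

- **(S) Semigroup.** $\phi\otimes\psi=\psi\otimes\phi$ and $(\phi\otimes\psi)\otimes\eta=\phi\otimes(\psi\otimes\eta)$.
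- **(T) Transitivity.** $(\phi^{-p})^{-q}=\phi^{-(p\cup q)}$ for disjoint $p,q\subseteq d(\phi)$.
- **(C) Combination.** $(\phi\otimes\psi)^{-q}=\phi\otimes\psi^{-q}$ for $q\subseteq d(\psi)-d(\phi)$.

These are the axioms used by Kohlas and Wilson, written by naming the variables removed instead of those kept, cf. (Kohlas, 2003). Indeed, (T) says that $(\phi^{\downarrow s})^{\downarrow t}=\phi^{\downarrow t}$ for $t\subseteq s\subseteq d(\phi)$, and (C) says that $(\phi\otimes\psi)^{\downarrow s}=\phi\otimes\psi^{\downarrow s\cap d(\psi)}$ for $d(\phi)\subseteq s\subseteq d(\phi)\cup d(\psi)$.

### 3.2 Reduction to the Empty Domain

The following is Theorem 2 of (Kohlas & Wilson, 2008), with the absorption of $0$ made explicit. The first sentence of part 3 is an addition which the proof supplies.

**Theorem 1** *The following statements hold for the system $\Phi$ of $\mathcal A$-valuations.*

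1. *(S) holds if, and only if, $\times$ is commutative and associative.*
2. *(T) always holds.*
3. *(C) holds if, and only if, $(\mathrm D_n)$ holds for all $n=|\Omega_q|$, $q\subseteq r$. In particular, distributivity implies (C). Conversely, (C) implies distributivity if some frame has exactly two elements, or if $\mathcal A$ has a zero element.*

*Proof.* For $\mathbf x\in\Omega_s$, let $\phi_{\mathbf x}$ be the valuation with domain $d(\phi)-s$ obtained from $\phi$ by giving its variables in $s$ their values in $\mathbf x$. Fixing variables commutes with pointwise products and with sums over other variables:

$$(\phi\otimes\psi)_{\mathbf x}=\phi_{\mathbf x}\otimes\psi_{\mathbf x},\qquad(\phi^{-q})_{\mathbf x}=(\phi_{\mathbf x})^{-q}\quad\text{if }q\cap s=\emptyset. \tag{3.2}$$

An instance of (S), (T) or (C) equates two valuations with a common domain $s$, and eliminates no variable of $s$. It holds exactly when it holds at each $\mathbf x\in\Omega_s$. By (3.2), the equation at $\mathbf x$ is the instance of the same axiom for $\phi_{\mathbf x},\psi_{\mathbf x},\eta_{\mathbf x}$. So *each axiom is equivalent to its special case in which both sides have empty domain.* We read off these cases.

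(1) The factors are arbitrary elements of $A$, and $\otimes$ is $\times$.

(2) Here $\phi$ is a matrix indexed by $\Omega_p\times\Omega_q$. The axiom says that its column sums add up to the sum of all entries, which is true by regrouping.

(3) Here $\phi$ is an arbitrary element $a$, and $\psi$ is an arbitrary list $b_1,\dots,b_n$ with $n=|\Omega_q|$. The axiom is $(\mathrm D_n)$.

Finally, $(\mathrm D_2)$ gives every $(\mathrm D_n)$ by induction. Conversely, (C) gives $(\mathrm D_n)$ for each frame size $n\ge2$. If $n=2$ this is distributivity, and if there is a zero element it becomes distributivity on putting $b_3=\dots=b_n=0$. ∎

Since (3.1) holds by definition, every semiring induces a valuation algebra. If $\mathcal A$ induces a valuation algebra for every choice of frames, then a frame with two elements shows that $\mathcal A$ is a semiring.

### 3.3 The Hypotheses of the Converse

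The original statement asks only for an "additive identity" where Theorem 1 has a zero element. Its proof, however, discards the terms $a\times0$ from a sum. Without an assumption on these terms the assertion fails.

**Example 1** *Parity.* Let $A=\{0,1\}$, let both $+$ and $\times$ be addition modulo 2, and let all frames have three elements. Then $0$ is an additive identity. The law $(\mathrm D_n)$ reads $a+\sum_i b_i=na+\sum_i b_i$, which holds exactly for odd $n$. Every $|\Omega_q|$ is odd, so $\Phi$ is a valuation algebra by Theorem 1. Yet $(\mathrm D_2)$ fails.

The next proposition covers every case in which the conclusion of the literal wording is true.

**Proposition 1** *Suppose that (C) holds and that $0$ is an additive identity. Then $\times$ distributes over $+$ if, and only if, $(a\times0)+(a\times0)=a\times0$ for all $a\in A$.*

*Proof.* The condition is the case $b_1=b_2=0$ of $(\mathrm D_2)$, so it is necessary. Assume it, and take a frame size $n\ge2$. Applying $(\mathrm D_n)$ to $c,0,\dots,0$ gives $a\times c=(a\times c)+(a\times0)$. Hence, when $(\mathrm D_n)$ is applied to $b,c,0,\dots,0$, the terms $a\times0$ may be dropped, which leaves $(\mathrm D_2)$. ∎

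When $\times$ is not commutative, distributivity has to be understood in the one-sided form $(\mathrm D_2)$. This is also the form derived in the original proof.

**Example 2** *One-Sided Distributivity.* On the non-negative integers with ordinary addition, put $a\times b=a^2b$. There is a zero element, and $(\mathrm D_2)$, hence (C), holds. But $(1+1)\times1=4$, whereas $(1\times1)+(1\times1)=2$.

## 4 Propagation of Bounds

Kohlas and Wilson extend the mini-bucket method of (Dechter & Rish, 2003) to ordered valuation algebras; for an earlier ordered framework see (Haenni, 2004). Their proof compares each approximate message with an exact one, and then invokes the correctness of exact propagation from (Schneuwly et al., 2004). Both steps can be replaced by one: the leaf-removal argument of (Shenoy & Shafer, 1990), carried out with an inequality.

### 4.1 Bounding a Single Projection

In this section $\Phi$ is any *ordered valuation algebra with neutral elements*. This is a valuation algebra equipped with

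- elements $e_s$ of domain $s$, such that $\phi\otimes e_{d(\phi)}=\phi$ and $e_s\otimes e_t=e_{s\cup t}$;
- a pre-order $\preceq$, which relates only valuations with equal domains and is preserved by combination and projection.

Note that $\phi\otimes e_q=\phi\otimes e_{d(\phi)\cup q}$ depends on $q$ only through $d(\phi)\cup q$. For a finite multiset $M$ of valuations, $d(M)$ is the union of their domains and $\bigotimes M$ their combination, with $\bigotimes\emptyset=e_\emptyset$. Unions of multisets count multiplicities. Each multiset has a non-negative *size*, which measures the cost of combining it and is $0$ if it has at most one member. A limit $B\ge0$ on sizes is fixed.

For $u\subseteq d(M)$, the multiset $\mathrm{LowerBound}(M,u)$ is formed as follows. Partition $M$ into blocks $M_0,\dots,M_k$ of size at most $B$, and let $\psi_i=\bigotimes M_i$. For $i\ge1$, a given procedure supplies $\tau_i$ with

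$$d(\tau_i)=u\cap d(\psi_i),\qquad\tau_i\otimes e_{d(\psi_i)-u}\preceq\psi_i. \tag{4.1}$$

With $p=d(\psi_0)-u$ and $t=d(M)-(u\cup d(\psi_0))$, put

$$\mathrm{LowerBound}(M,u)=\{\tau_1,\dots,\tau_k,\ \psi_0^{-p},\ e_t^{-t}\}.$$

$\mathrm{UpperBound}(M,u)$ is defined in the same way with $\preceq$ reversed.

**Lemma 1** $\bigotimes\mathrm{LowerBound}(M,u)\preceq(\bigotimes M)^{\downarrow u}$.

*Proof.* Combining the inequalities (4.1) with $\psi_0$ and merging the neutral elements gives

$$\tau_1\otimes\dots\otimes\tau_k\otimes\psi_0\otimes e_t\preceq\bigotimes M.$$

Eliminate first $t$ and then $p$. On the left, the variables of $t$ occur only in $e_t$ and those of $p$ only in $\psi_0$, so (C) yields $\bigotimes\mathrm{LowerBound}(M,u)$. On the right, (T) yields $(\bigotimes M)^{\downarrow u}$, because $t$ and $p$ partition $d(M)-u$. ∎

### 4.2 Bounds on a Join Tree

A *join tree* is a finite tree whose nodes $i$ carry sets of variables $\lambda(i)$, such that a variable occurring at two nodes occurs all along the path between them. Let each of the valuations $\phi_1,\dots,\phi_n$ be assigned to a node whose label contains its domain, and let $L(i)$ be the multiset assigned to $i$. For neighbours $i$ and $j$, messages are defined recursively from the leaves by

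$$M_{i\to j}=L(i)\cup\bigcup_{h\ne j}\mu_{h\to i},\qquad\mu_{i\to j}=\mathrm{LowerBound}\bigl(M_{i\to j},\,d(M_{i\to j})\cap\lambda(j)\bigr),$$

where $h$ ranges over neighbours of $i$. Kohlas and Wilson take the second argument from the domains of the exact messages. This gives the same sets, since $\mathrm{LowerBound}(M,u)$ and $(\bigotimes M)^{\downarrow u}$ both have domain $u$.

A *target* is a set $s\subseteq d(\phi_1)\cup\dots\cup d(\phi_n)$, together with a node $\rho$ such that $s\subseteq\lambda(\rho)$. The output for this target is

$$\phi_{\rm lower}=\bigotimes\mathrm{LowerBound}\Bigl(L(\rho)\cup\bigcup_h\mu_{h\to\rho},\ s\Bigr).$$

The valuation $\phi_{\rm upper}$ is obtained by using UpperBound throughout.

**Theorem 2** (Kohlas & Wilson, 2008, Theorem 9) *In an ordered valuation algebra with neutral elements, every target $s$ satisfies*

$$\phi_{\rm lower}\preceq(\phi_1\otimes\dots\otimes\phi_n)^{\downarrow s}\preceq\phi_{\rm upper}.$$

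*If all multisets $M$ with $d(M)\subseteq s$ have size at most $B$, then no multiset of size greater than $B$ is combined in computing these bounds.*

*Proof.* Store $L(i)$ at each node $i$, and remove leaves other than $\rho$ one at a time. When a leaf $i$ with remaining neighbour $j$ is removed, discard its contents and add $\mu_{i\to j}$ to the contents of $j$. The other neighbours of $i$ were removed earlier, so the discarded multiset is $M=M_{i\to j}$. Stored valuations always have their domains inside the label of their node.

We claim that a removal replaces the projection to $s$ of the combination of all stored valuations by a lower bound of it. Let $N$ consist of the valuations stored at nodes other than $i$, and let $q=d(M)-\lambda(j)$. Every path from $i$ to another remaining node passes through $j$, so no variable of $q$ occurs in the label of such a node. Hence $q$ is disjoint from $d(N)$ and from $s$; in particular, no variable of $s$ is lost. By Lemma 1, and then by (C) and (T),

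$$\Bigl(\bigotimes N\otimes\bigotimes\mu_{i\to j}\Bigr)^{\downarrow s}\preceq\Bigl(\bigotimes N\otimes\bigl(\bigotimes M\bigr)^{-q}\Bigr)^{\downarrow s}=\Bigl(\bigotimes N\otimes\bigotimes M\Bigr)^{\downarrow s}.$$

This is the claim.

At the start the stored valuations are $\phi_1,\dots,\phi_n$, and at the end they are $L(\rho)\cup\bigcup_h\mu_{h\to\rho}$. One more application of Lemma 1 gives the lower bound. The upper bound follows because the assumptions on $\Phi$ are unchanged when $\preceq$ is reversed. Finally, the algorithm combines only blocks of partitions and, in its last step, valuations with domains inside $s$. All these multisets have size at most $B$. ∎

If every partition has a single block, all the inequalities in the two proofs are equalities. The exact computation is thus a special case of the argument and not a prerequisite for it.

## 5 Conclusion

The valuation algebra axioms for tables are decided by their instances with empty domain. These instances are commutativity and associativity of multiplication, regrouping of a finite sum, and the distributive laws $(\mathrm D_n)$ for the available frame sizes. This gives the theorem of Kohlas and Wilson together with its converses. It also explains why the converse for distributivity needs an extra hypothesis, such as a binary frame or an absorbing zero, to pass from $(\mathrm D_n)$ to $(\mathrm D_2)$. Their bounds on join trees follow from a single induction, in which each removal of a leaf replaces the target projection by a bound of it.
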